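# Isolated Stationary Points and Morse Theory on Nearly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $C^1$ function over a compact nearly convex subset of $\mathbb R^n$. An example is a compact set defined by $C^1$ constraints that satisfy Robinson's constraint qualification at every feasible point. Sard's theorem is not available here, and every $C^2$ objective near the given one may have infinitely many stationary points. We prove that, nevertheless, some arbitrarily small $C^1$ perturbation of the objective alone leaves finitely many. Their number has an explicit bound, each satisfies an error bound with a modulus chosen in advance, and each contributes one cell to the homotopy type of the level sets. The finiteness statement uses only almost monotonicity and extends to continuous variational inequalities on such sets. For a residual set of $C^1$ objectives, it implies that the proximal point method converges from every starting point.

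**Key Words.** Nearly convex sets, isolated stationary points, almost monotone multifunctions, Morse theory, convergence of algorithms.

## 1. Introduction

We are concerned with the problem

$$\min\ f(x),\qquad \text{s.t. } x\in S, \tag{1}$$

where $f$ is continuously differentiable and $S\subset\mathbb R^n$ is nonempty and compact. Let $T_S(x)$ be the contingent cone and $N_S(x)$ its polar. A point $x\in S$ is *stationary* if

$$-\nabla f(x)\in N_S(x). \tag{2}$$

Shapiro and Al-Khayyal (Ref. 1) introduced nearly convex sets and proved that, on such a set, a point satisfying

$$-\nabla f(x)\in\operatorname{int}N_S(x) \tag{3}$$

is an isolated stationary point. They also proved that $\{x:g(x)\in K\}$, with $g$ of class $C^1$ and $K$ a closed convex cone in a Banach space, is nearly convex wherever Robinson's constraint qualification holds. Unlike Robinson's earlier isolation theorem (Ref. 2), theirs needs no second derivatives. However, (3) can hold only at a vertex of $S$, and it says nothing about the other stationary points.

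For sufficiently smooth and regular data, Sard's theorem shows that almost every linear perturbation of $f$ makes all stationary points isolated (Refs. 3, 4). With $C^1$ constraints this remedy fails. Let $W$ be a Brownian path with $W(0)=-1$ and $W(1)>1$, let $g\in C^1(\mathbb R)$ satisfy $g'=W$ on $[0,1]$, and take the program

$$\min\ x_2,\qquad\text{s.t. } g(x_1)\le x_2\le 1+\max_{[0,1]}g,\quad 0\le x_1\le1. \tag{4}$$

The active constraint gradients are linearly independent everywhere. Replace the objective by any $C^2$ function $G$ whose gradient is uniformly close to $(0,1)$. For $0<t<1$, the point $(t,g(t))$ is stationary exactly when $W(t)=\psi(t)$, where $\psi(t)=-(\partial_1G/\partial_2G)(t,g(t))$ is small and Lipschitz.

If $W-\psi$ had finitely many zeros, it would pass from negative to positive values at one of them. That zero would be a point of increase of $W(t)+jt$ for large integers $j$. Almost surely there is no such point, by the theorem of Dvoretzky, Erdős and Kakutani (Ref. 5) and the Cameron–Martin theorem. Thus every such $G$ has infinitely many stationary points.

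We show that first-order information is nevertheless enough. If $S$ is compact and nearly convex at every point, an arbitrarily small $C^1$ perturbation of $f$, with $S$ unchanged, isolates all stationary points at once. The perturbed objective has the basic property of a Morse function: each stationary point accounts for one cell in the homotopy type of the level sets.

The closest earlier results assume second-order structure or a stratification. Fu (Ref. 6) developed Morse theory on sets of positive reach, which are the second-order counterpart of nearly convex sets. Commaret (Ref. 7) extended it to regular tubular neighborhoods of compact sets. Goresky and MacPherson (Ref. 8) treat stratified sets, and Drusvyatskiy, Ioffe and Lewis (Ref. 9) prove generic finiteness for semialgebraic problems. The Morse theory of continuous functionals (Ref. 10) applies widely, but does not supply functions with isolated critical points. Quantitative transversality for single-valued maps is studied in Refs. 11 and 12.

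A $C^1$ change of variables does not reduce our setting to positive reach. The cusp $\{0\le x_1\le 1,\ |x_2|\le x_1^{3/2}\}$ is nearly convex, and its area within distance $r$ of the tip has order $r^{5/2}$. For a cusp of positive reach, this area is $O(r^3)$.

Our results have two restrictions. They are finite dimensional, whereas Ref. 1 works in Banach spaces. Also, the perturbation is adapted to the problem and, as (4) shows, cannot in general be of class $C^2$.

## 2. Nearly Convex Sets and Morse Functions

We write $|\cdot|$ for the Euclidean norm, $\partial$ for the Clarke subdifferential (Ref. 13), and $\operatorname{cov}(S,h)$ for the least number of balls of radius $h$ that cover $S$. Smooth means $C^\infty$. A *modulus* is a continuous nondecreasing function $[0,\infty)\to[0,\infty)$ that vanishes at $0$.

By compactness, $S$ is nearly convex at each of its points, in the sense of Ref. 1, if and only if there is a modulus $\kappa$ with

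$$\operatorname{dist}(y-x,T_S(x))\le\kappa(|y-x|)\,|y-x|,\qquad x,y\in S. \tag{5}$$

After cutting off $f$ away from $S$ and enlarging $\kappa$, we may assume that $\kappa$ is concave and that, for some $L>0$,

$$|\nabla f(x)|\le L,\qquad |\nabla f(x)-\nabla f(y)|\le L\kappa(|x-y|),\qquad x,y\in\mathbb R^n. \tag{6}$$

**Theorem 2.1.** There are constants $c_n,C_n>0$, depending only on $n$, with the following property. Let $S\subset\mathbb R^n$ be nonempty and compact, and let (5) and (6) hold with a concave modulus $\kappa$. Let $\gamma$ be any modulus, and let $0<\eta\le L$ and $h>0$ satisfy $\kappa(h)\le c_n\eta/L$. Then there is $\varphi\in C^1(\mathbb R^n)$, with $|\varphi|\le\eta h$ and $|\nabla\varphi|\le\eta$, such that $G=f+\varphi$ has the following properties.

(a) $G$ has at most $C_n\operatorname{cov}(S,h)$ stationary points on $S$.

(b) For every stationary point $p$ and all $x\in S$ near $p$,

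$$\operatorname{dist}(-\nabla G(x),N_S(x))\ge\gamma(|x-p|). \tag{7}$$

(c) Every stationary point $p$ can be given an index $\operatorname{ind}(p)\in\{0,\dots,n\}$ so that the local minimizers are exactly the points of index $0$, and the following holds. If $c$ is not a stationary value, then $S_c=\{x\in S:G(x)\le c\}$ is homotopy equivalent to a CW complex with one cell of dimension $\operatorname{ind}(p)$ for each stationary point $p$ with $G(p)<c$.

We derive this from a result about the almost monotonicity that Lemma 2.1 of Ref. 1 establishes for normal cones. The following notion is a uniform version of Spingarn's strict submonotonicity (Ref. 14).

**Definition 2.1.** Let $\omega$ be a modulus. A set $\Gamma\subset\mathbb R^n\times\mathbb R^n$ is *$\omega$-monotone* if

$$\langle v-v',x-x'\rangle\ge-\omega(|x-x'|)\,|x-x'|,\qquad (x,v),(x',v')\in\Gamma. \tag{8}$$

It is *almost monotone* if this holds for some $\omega$. We put $Z(\Gamma,\varphi)=\{x:(x,-\nabla\varphi(x))\in\Gamma\}$.

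**Definition 2.2.** A *model of index $k$ at $p$* is a function which, in a smooth chart $(u,y)\in\mathbb R^k\times\mathbb R^{n-k}$ centered at $p$, has the form

$$M=\Theta(|y|)+\sum_{i=1}^k m_i(u_i). \tag{9}$$

Here $\Theta$ and the $m_i$ are $C^1$ and vanish at $0$ together with their derivatives. We require $\Theta'(r)>0$ for small $r>0$, and $s\,m_i'(s)<0$ for small $s\neq0$.

**Theorem 2.2.** There are constants $c_n',C_n>0$, depending only on $n$, with the following property. Let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be compact and $\omega$-monotone, let $\gamma$ be a modulus, and let $\eta,h>0$ satisfy $\omega(h)\le c_n'\eta$. Then there is $\varphi\in C^1(\mathbb R^n)$, with $|\varphi|\le\eta h$ and $|\nabla\varphi|\le\eta$, such that every ball of radius $h$ contains at most $C_n$ points of $Z(\Gamma,\varphi)$.

Moreover, near each $p\in Z(\Gamma,\varphi)$ we have $\varphi=\ell+M$, where $\ell$ is smooth, $M$ is a model at $p$, and

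$$|t(v+\nabla\ell(x))+\nabla M(x)|\ge\gamma(|x-p|) \tag{10}$$

for all $t\in[0,1]$ and all $(x,v)\in\Gamma$ with $x$ near $p$.

Theorem 2.2 is proved in Section 3. To apply it, we need a penalty function. Its construction follows the usual representation of submonotone data by a maximum of $C^1$ functions (Refs. 14, 15).

**Lemma 2.1.** Let $S$ be compact and satisfy (5) with $\kappa$ concave. Choose $d_0>0$ with $16\kappa(d_0)<1$, and put $U=\{x:\operatorname{dist}(x,S)\le d_0\}$. Then $N_S$ has closed graph, and there is a locally Lipschitz function $D$, vanishing on $S$, such that

$$D(x')\ge D(x)+\langle\zeta,x'-x\rangle-6\kappa(|x'-x|)|x'-x|,\qquad\zeta\in\partial D(x), \tag{11}$$

$$\{v\in N_S(x):|v|\le1\}\subset\partial D(x)\subset N_S(x),\qquad x\in S. \tag{12}$$

For each $x\in U\setminus S$, there is also a unit vector $e$ such that

$$D(x)\ge\tfrac12\operatorname{dist}(x,S),\qquad\langle\zeta,e\rangle>\tfrac12\quad\text{for all }\zeta\in\partial D(x). \tag{13}$$

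**Proof.** Let $\mathcal N$ be the set of pairs $(z,v)$ with $z\in S$, $v\in N_S(z)$ and $|v|\le1$. By (5), these pairs satisfy

$$\langle v,x-z\rangle\le\kappa(|x-z|)|x-z|,\qquad x\in S. \tag{14}$$

Conversely, (14) implies $v\in N_S(z)$. Hence $\mathcal N$ is compact and $N_S$ has closed graph.

Put $K(x)=2\int_0^{|x|}\kappa$. Concavity of $\kappa$ gives

$$|x|\kappa(|x|)\le K(x)\le2|x|\kappa(|x|),\qquad|\nabla K(x)-\nabla K(x')|\le6\kappa(|x-x'|).$$

Define

$$D(x)=\max_{(z,v)\in\mathcal N}\,[\langle v,x-z\rangle-K(x-z)].$$

The set $\partial D(x)$ is the convex hull of the gradients of the functions attaining the maximum (Ref. 13, Section 2.8). This gives (11).

For $x\in S$, (14) and the choice $z=x$ give $D(x)=0$ and the first inclusion in (12). The second inclusion follows from (11).

For $x\in U\setminus S$, let $z$ be a nearest point of $S$, and put $d=|x-z|$ and $e=(x-z)/d$. Then $(z,e)\in\mathcal N$, so $D(x)\ge d(1-2\kappa(d))$. Taking $x'=z$ in (11) gives $\langle\zeta,e\rangle\ge1-8\kappa(d)$. This proves (13). □

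**Proof of Theorem 2.1.** Enlarge $\gamma$ so that $\gamma(r)\ge\sqrt{\kappa(r)+r}$ and $\int_0^1\gamma(r)\,dr/r=\infty$. The set

$$\Gamma=\{(x,\nabla f(x)+5L\zeta):x\in U,\ \zeta\in\partial D(x)\}$$

is compact and $61L\kappa$-monotone. Put $c_n=c_n'/61$ and take $\varphi$ from Theorem 2.2.

Since $|\nabla G|\le2L$, (12) and (13) show that $Z(\Gamma,\varphi)$ is exactly the stationary set of $G$ on $S$. This proves (a). The projection of $-\nabla G(x)$ onto $N_S(x)$ has norm at most $2L$, so it belongs to $5L\,\partial D(x)$. Thus (b) follows from (10) with $t=1$.

For (c), let $\operatorname{ind}(p)$ be the index of the model at $p$. We may assume $c\le\max_SG+1$. Choose a smooth function $\Xi$, with $\Xi(s)=5Ls$ near $0$ and $\Xi'\ge5L$, such that

$$\Phi=G+\Xi\circ D$$

exceeds $\max_SG+2$ on the boundary of $U$. The Clarke critical points of $\Phi$ in $U$ are the stationary points of $G$ on $S$. All level sets below are taken in $U$.

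*Step 1. The set $\{\Phi\le c\}$ deformation retracts onto $S_c$.* By (13), upper semicontinuity of $\partial D$ and a partition of unity, there is a smooth field $X$ on $(\operatorname{int}U)\setminus S$ with $|X|\le1$ and $\langle\zeta,X(x)\rangle<-1/2$ for $\zeta\in\partial D(x)$. Along its trajectories, $D$ decreases at rate at least $1/2$, and $\Phi$ decreases because $5L/2>2L$.

A trajectory from $x\in\{\Phi\le c\}\setminus S$ therefore stays in $\{\Phi\le c\}$ and reaches $S$, with time and length at most $2D(x)$. Stop it there. The bound on the remaining length makes the stopped flow continuous, and this flow gives the retraction.

*Step 2. For every $\delta>0$, there is a smooth $\tilde\Phi$ with $|\tilde\Phi-\Phi|<\delta$ on $U$ and with the same critical points in $U$, each nondegenerate of Morse index $\operatorname{ind}(p)$.* Near a stationary point $p$, write

$$\Phi=\Phi(p)+H+M,\qquad H=f+5LD+\ell-\Phi(p).$$

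Here $H(p)=0$, and $H$ has a local Lipschitz constant $L'$. Because $\int_0^1\gamma(r)\,dr/r=\infty$, for every small $r_1>0$ there is a smooth function $t(r)\in[0,1]$ that vanishes near $0$, equals $1$ for $r\ge r_1$, and satisfies $|t'(r)|\le\gamma(r)/(2L'r)$.

Replace $H$ by $t(|x-p|)H$. This changes $\Phi$ by at most $L'r_1$. By (10) and the product rule, the new subgradients near $p$ have norm at least $\gamma(|x-p|)/2$, so no critical point is created. The function now equals $\Phi(p)+M$ near $p$.

Next replace $\Theta'$ and the $m_i'$ by uniformly close continuous functions that have the same signs and are linear near $0$. The new model is $C^1$-close to $M$. Its only critical point is $p$, near which it is a nondegenerate quadratic form of index $\operatorname{ind}(p)$ in the chart. Join it to $M$ by a fixed cutoff on a shell around $p$. Since $\nabla M\ne0$ on the shell, a sufficiently close approximation creates no critical point.

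The resulting function is smooth near each $p$ and has no other Clarke critical point in $U$. The gradient of its mollification is an average of nearby subgradients. By upper semicontinuity, this gradient is nonzero on any given compact set free of critical points, once the mollification radius is small. Mollifications also converge in $C^1$ near each $p$. One more cutoff, keeping the function unchanged near each $p$, gives $\tilde\Phi$.

*Step 3. The cell structure.* Take $\delta<1/4$ so small that $[c-3\delta,c+3\delta]$ contains no stationary value. Then

$$\{\Phi\le c-2\delta\}\subset\{\tilde\Phi\le c-\delta\}\subset\{\Phi\le c\}\subset\{\tilde\Phi\le c+\delta\},$$

and all four sets are compact in $\operatorname{int}U$. The inclusions of the first set in the third, and of the second in the fourth, cross no critical value. Descent flows as in Step 1 show that both are homotopy equivalences.

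The middle inclusion therefore has a left and a right homotopy inverse, so it is a homotopy equivalence too. By classical Morse theory (Ref. 16, Section 3), $\{\tilde\Phi\le c-\delta\}$ has the homotopy type of a CW complex with one $k$-cell for each critical point of index $k$ that it contains. These critical points are exactly the stationary points with $G(p)<c$.

*Step 4. Local minimizers.* Let $\operatorname{ind}(p)=0$ and $r=|x-p|$. Since $0\in\partial H(p)$, (6) and (11) give $H(x)\ge-O(r(\kappa(r)+r))$. Taking $t=0$ in (10) and integrating $\Theta'$ shows that $M(x)$ is at least a positive multiple of $r\sqrt{\kappa(r)+r}$. Hence $p$ is a local minimizer.

Conversely, let $p$ minimize $G$ locally on $S$. By (13), it minimizes $\Phi$ locally, and it does so strictly because it is an isolated critical point. For small $\delta$, the minimum of $\tilde\Phi$ over a fixed small ball around $p$ is then attained in the interior, hence at $p$. Thus $\operatorname{ind}(p)=0$. □

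## 3. Almost Monotone Sets and Gradient Perturbations

The function $\varphi$ will be a deformation of the periodic function that equals $|x-a|^2/2$ on the unit grid cube with center $a$. This function is strongly convex along each face of the grid, so the solutions belonging to one face form a small cluster. We move the clusters away from the boundaries of their faces, reduce each to at most one point, and then round off the creases.

Throughout, $C,C_0,C_1,C_2$ denote constants depending only on $n$. Put $R=2n+4$ and $\omega_0(r)=2\omega(2r)$. It suffices to find $\epsilon=\epsilon(n)>0$ such that, whenever

$$\omega_0(n+2)\le\epsilon, \tag{15}$$

the conclusion of Theorem 2.2 holds for balls of radius $R$, with $|\varphi|,|\nabla\varphi|\le C_0$. Indeed, take $c_n'=\epsilon/(2C_0)$, apply this case to $\{(Rx/h,C_0v/\eta):(x,v)\in\Gamma\}$ with a rescaled $\gamma$, and use the function $(\eta h/(C_0R))\,\varphi(Rx/h)$. We assume (15) from now on.

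For $0<\delta\le1/2$, a *$\delta$-move* is a pair of compactly supported functions $\xi\in C^\infty(\mathbb R^n,\mathbb R^n)$ and $\chi\in C^1(\mathbb R^n)$ such that $\xi,\xi',\xi'',\chi,\nabla\chi$ are bounded in norm by $\delta$. The move is *smooth* if $\chi$ is smooth and its Hessian is also bounded by $\delta$. A move acts on pairs by

$$(x,v)\mapsto(\tilde x,\tilde v)=\big(x+\xi(x),\ A(x)^{-T}(v+\nabla\chi(x))\big),\qquad A=\mathrm{Id}+\xi'. \tag{16}$$

If $\tilde\varphi\in C^1$ and $\varphi(x)=\chi(x)+\tilde\varphi(x+\xi(x))$, then

$$v+\nabla\varphi(x)=A(x)^T(\tilde v+\nabla\tilde\varphi(\tilde x)). \tag{17}$$

We may therefore work with the image of $\Gamma$ and pull the result back.

A *face* $\sigma$ is a product of $n$ factors, each an integer point or an open interval between consecutive integers. Let $I$ index the point factors and $J$ the interval factors. Let $a$ be the center of $\sigma$, and put $\operatorname{bd}\sigma=\bar\sigma\setminus\sigma$. Distances to the empty set are infinite. Define

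$$E_\sigma(\tau)=\{(x,v):\operatorname{dist}(x,\sigma)\le\tau,\ |(v+x-a)_J|\le\tau,\ |v|\le n+\tau\}.$$

A $\delta$-move satisfies $|\tilde x-x|\le\delta$ and $|\tilde v-v|\le\delta(|\tilde v|+1)$. Hence, for $\tau\le1$ and $C_2=n+3$,

$$(\tilde x,\tilde v)\in E_\sigma(\tau)\ \Longrightarrow\ (x,v)\in E_\sigma(\tau+C_2\delta). \tag{18}$$

Put $\delta_*=1/(16(n+2))$. Call a set *admissible* if it is the image of the original $\Gamma$ under finitely many smooth $\delta_j$-moves with $\sum\delta_j\le\delta_*$.

**Lemma 3.1.** An admissible set is compact and almost monotone. Any two of its pairs with $|v|,|v'|\le n+1$ and $r=|x-x'|\le n+2$ satisfy

$$\langle v-v',x-x'\rangle\ge-\omega_0(r)r-r^2/2. \tag{19}$$

Suppose that $\epsilon\le\tau\le1$, and that two of its pairs lie in $E_\sigma(1)$ and both satisfy $|(x-a)_I|\le\tau$ and $|(v+x-a)_J|\le\tau$. Then $|x-x'|\le C_1\sqrt\tau$.

**Proof.** For one smooth $\delta$-move, Taylor's formula for $\xi$ at $x$ and at $x'$ gives

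$$\langle\tilde v-\tilde v',\tilde x-\tilde x'\rangle\ge\langle v-v',x-x'\rangle-\delta\big(1+\max\{|\tilde v|,|\tilde v'|\}\big)|x-x'|^2.$$

Together with compactness, this proves almost monotonicity.

Trace two pairs as in (19) back through the moves. At every stage, $1+|v|$ and $1+|v'|$ are at most $2(n+2)$, and the base points are at most $2r$ apart. The total loss is at most $8(n+2)\delta_*r^2=r^2/2$. So (19) follows from (8).

Under the last hypothesis, $r\le n+2$ and $|(x-x')_I|\le2\tau$. Therefore

$$\langle v-v',x-x'\rangle\le4(n+1)\tau+2\tau r-|(x-x')_J|^2\le C\tau-r^2.$$

Comparison with (19) and (15) gives $r^2\le C_1^2\tau$. □

Call $\sigma$ *$\tau$-clear* for a set if all its pairs in $E_\sigma(\tau)$ satisfy $\operatorname{dist}(x,\operatorname{bd}\sigma)>\tau$. This property persists when $\tau$ decreases. The next proof treats well separated faces simultaneously, with rapidly decreasing perturbations. This device comes from Donaldson (Ref. 17).

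**Lemma 3.2.** There is $\theta\in(0,1)$, depending only on $n$, such that if $\epsilon\le\theta$, then all faces are $\theta$-clear for some admissible set.

**Proof.** Divide the faces into $12^n$ classes according to their centers modulo $6\mathbb Z^n$. Distinct faces in one class are at distance at least $5$. Put $\theta_0=\delta_*$.

Suppose that the first $j-1$ classes are $\theta_{j-1}$-clear for the current set $\Gamma$. By (18), they remain $(\theta_{j-1}/2)$-clear after any move of size $\delta_j=\theta_{j-1}/(2C_2)$. Put $s=\delta_j/C$, with $C$ large, and choose $0<\theta_j\le\theta_{j-1}/2$ so that

$$2\theta_j+C_1\sqrt{\theta_j}<s/2.$$

These numbers depend only on $n$ and $j$, and $\sum\delta_j\le\delta_*$. Let $\theta$ be the last $\theta_j$.

For each $\sigma$ in class $j$ with $\Gamma\cap E_\sigma(\theta_j)\neq\emptyset$, choose $(x^0,v^0)$ in this intersection. Define $e$ by $e_I=0$ and $e_J=s(a-x^0)_J$. Take a smooth cutoff $\zeta$ that equals $1$ within distance $1$ of $\sigma$ and vanishes beyond distance $2$, with its first two derivatives bounded in terms of $n$. Set

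$$\xi=\zeta e,\qquad\chi=-\zeta\langle e,x-a\rangle.$$

The finitely many supports are disjoint, so the sums form a smooth $\delta_j$-move if $C$ is large.

Near $\sigma$, this move is $(x,v)\mapsto(x+e,v-e)$. It preserves $x_I$ and $(v+x-a)_J$. If the image of $(x,v)\in\Gamma$ lies in $E_\sigma(\theta_j)$, then (18) and Lemma 3.1 give $|x-x^0|\le C_1\sqrt{\theta_j}$. For $i\in J$, it follows that

$$|\tilde x_i-a_i|\le(1-s)(\tfrac12+\theta_j)+C_1\sqrt{\theta_j}<\tfrac12-\theta_j.$$

Thus $\sigma$ becomes $\theta_j$-clear. Near the other faces of class $j$ nothing moves, and they are $\theta_j$-clear vacuously. □

Let $\Gamma$ now denote the set given by Lemma 3.2, and let $\omega_1$ be a modulus for which it is $\omega_1$-monotone. Put

$$\gamma_1(r)=2\gamma(2r)+r,\qquad\beta(r)=\min\{\epsilon,\ \omega_0(r)+2\omega_1(2r)+\gamma_1(r)+r\}.$$

Then $\omega_0\le\beta$ on $[0,n+2]$, and

$$\beta(r)>2\omega_1(2r)+\gamma_1(r)\qquad\text{for small }r>0. \tag{20}$$

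Let $\Theta(r)=\int_0^r\beta$. The gradient of $\Theta(|y|)$ is the continuous map $b(y)=\beta(|y|)y/|y|$, with $b(0)=0$.

Call $\sigma$ *critical* for a set if that set contains a pair in $E_\sigma(0)$ with $|v_i|\le1/2$ for all $i\in I$.

**Lemma 3.3.** If $\epsilon$ is small enough in terms of $n$, there is a $\delta_*$-move whose image $\tilde\Gamma$ has the following properties at each of its critical faces $\sigma$.

(i) The set $\tilde\Gamma\cap E_\sigma(0)$ is a single pair $(p_\sigma,v)$. We have $p_\sigma\in\sigma$, and every coordinate of $\lambda_\sigma=v_I$ has absolute value less than $1/2$.

(ii) The pairs of $\tilde\Gamma$ with $\tilde x$ near $p_\sigma$ are given by

$$\tilde x=p_\sigma+(u,y),\qquad\tilde v_I=\lambda_\sigma+\lambda,\qquad(\tilde v+\tilde x-a)_J=w+b(y), \tag{21}$$

where $(u,y,\lambda,w)$ belongs to a compact set $\Gamma_\sigma$ containing the origin, and

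$$(0,y,\lambda,w)\in\Gamma_\sigma\Rightarrow\langle w,y\rangle\ge-\omega_1(|y|)|y|,\qquad(0,0,\lambda,0)\in\Gamma_\sigma\Rightarrow\lambda=0. \tag{22}$$

(iii) Near the preimage of $p_\sigma$, the map $\xi$ is constant and $\chi-\Theta(|y|)$ is affine.

**Proof.** *Step 1. Separation.* Let $\sigma\ne\sigma'$ and $\dim\sigma\ge\dim\sigma'$. Comparing factors shows that

$$\operatorname{dist}(z,\sigma')\ge\min\{1,\operatorname{dist}(z,\operatorname{bd}\sigma)\},\qquad z\in\sigma.$$

Since all faces are $\theta$-clear, it follows for any two distinct faces that

$$(x,v)\in\Gamma\cap E_\sigma(\theta/8),\quad(x',v')\in\Gamma\cap E_{\sigma'}(\theta/8)\ \Longrightarrow\ |x-x'|>\theta/2. \tag{23}$$

Call $\sigma$ *active* if $\Gamma\cap E_\sigma(\epsilon)\ne\emptyset$. There are finitely many active faces. For each, choose $(x^0,v^0)$ in this intersection, and let $B_\sigma$ be the open ball of radius $\theta/4$ around $x^0$. These balls are disjoint if $\epsilon\le\theta/8$.

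*Step 2. Choice of a slice.* Fix an active face and use the variables

$$u=x_I,\qquad y=x_J,\qquad\lambda=v_I,\qquad w=(v+x-a)_J.$$

Any two points of $\Gamma$ satisfy

$$\langle\lambda-\lambda',u-u'\rangle+\langle w-w',y-y'\rangle\ge-\omega_1(|x-x'|)|x-x'|. \tag{24}$$

Let $\Lambda(x,w)=\{\lambda:(x,\lambda,w)\in\Gamma\}$. Let $P$ be the projection of $\Gamma\cap E_\sigma(1)$ to the variables $(x,w)$. It is compact. Let $P_0$ be its nonempty, relatively open subset where $|x-x^0|+|w-w^0|<\epsilon$.

Given $(x^*,w^*)\in P_0$, put

$$Y(u)=\{y:((u,y),\,w^*-b(y-y^*))\in P\}.$$

If $y\in Y(u^*)$ and $r=|y-y^*|$, then (19) gives $-\beta(r)r\ge r^2/2-\omega_0(r)r$. Hence

$$Y(u^*)=\{y^*\}. \tag{25}$$

We claim that $(x^*,w^*)\in P_0$ and $\bar u$, with $|\bar u-u^*|\le\epsilon$, can be chosen so that one of the following holds:

(A) $\bar u=u^*$, and $\Lambda(x^*,w^*)$ is a single point $\lambda^*$;

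(B) $Y(\bar u)=\emptyset$.

Suppose that (A) is impossible. Then the relatively closed sets $\{\operatorname{diam}\Lambda\ge1/j\}$, $j\ge1$, cover $P_0$. By Baire's theorem, $\operatorname{diam}\Lambda$ has a positive lower bound on a neighborhood in $P$ of some $(x^*,w^*)\in P_0$.

Let $\lambda^*$ have maximal norm in $\Lambda(x^*,w^*)$. It is nonzero, and we put $d=\lambda^*/|\lambda^*|$. Then $\lambda^*$ is the only $\lambda\in\Lambda(x^*,w^*)$ with $\langle\lambda-\lambda^*,d\rangle\ge0$.

If (B) also fails, we can choose $y_s\in Y(u^*+sd)$ for all small $s>0$. By compactness and (25), $r_s=|y_s-y^*|\to0$ as $s\to0$. The corresponding points $(x_s,w_s)\in P$ thus converge to $(x^*,w^*)$. For small $s$ and every $\lambda\in\Lambda(x_s,w_s)$, (24) and (20) give

$$s\langle\lambda-\lambda^*,d\rangle\ge\beta(r_s)r_s-2r_s\omega_1(2r_s)-2s\,\omega_1(2s)\ge-2s\,\omega_1(2s).$$

Every cluster point of such vectors $\lambda$ lies in $\Lambda(x^*,w^*)$, and by this inequality it equals $\lambda^*$. Hence $\operatorname{diam}\Lambda(x_s,w_s)\to0$. This contradiction proves the claim.

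*Step 3. The move.* In case (A), choose $\nu\in\mathbb R^I$ with $|\nu|\le\epsilon$ such that no coordinate of $\lambda^*+\nu$ equals $\pm1/2$. In case (B), take $\nu=0$. Let $\zeta$ be a standard smooth cutoff, supported in $B_\sigma$ and equal to $1$ on the concentric ball of radius $\theta/8$. Set

$$\xi=\zeta\,(a_I-\bar u,0),\qquad\chi=\zeta\,\big[\Theta(|y-y^*|)-\langle w^*,y-y^*\rangle+\langle\nu,u-\bar u\rangle\big].$$

We have $|a_I-\bar u|\le3\epsilon$, $|w^*|\le2\epsilon$ and $\beta\le\epsilon$, and $\theta$ depends only on $n$. So the sums over the active faces form a $C\epsilon$-move, which is a $\delta_*$-move for small $\epsilon$. On the inner ball it acts by

$$(u,y,\lambda,w)\mapsto\big(u+a_I-\bar u,\ y,\ \lambda+\nu,\ w-w^*+b(y-y^*)\big). \tag{26}$$

Now let $\sigma$ be any face, and suppose that $(x,v)\in\Gamma$ is sent into $E_\sigma(0)$. By (18), $(x,v)\in E_\sigma(C\epsilon)$. For small $\epsilon$, (23) shows that $x$ lies in no $B_{\sigma'}$ with $\sigma'\neq\sigma$. If $\sigma$ were not active, the pair would be unmoved and would lie in $\Gamma\cap E_\sigma(0)$, which is then empty. So $\sigma$ is active, and Lemma 3.1 gives $|x-x^0|\le C\sqrt\epsilon<\theta/8$.

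Thus (26) applies, and it gives $u=\bar u$ and $y\in Y(\bar u)$. We must be in case (A). By (25), $(x,\lambda,w)=(x^*,\lambda^*,w^*)$.

The image point $p_\sigma=(a_I,y^*)$ lies in $\bar\sigma$ and is within $2\epsilon$ of $x^0$, so it is not in $\operatorname{bd}\sigma$. Together with the choice of $\nu$, this proves (i). For (ii), let $\Gamma_\sigma$ be the translate of $\Gamma$ by $-(u^*,y^*,\lambda^*,w^*)$, and use (26), (24) and (A). Statement (iii) holds by construction. □

**Proof of Theorem 2.2.** *Step 1. Rounding off the creases.* Choose a smooth, compactly supported map $\mu:\mathbb R^n\to[-1/2,1/2]^n$ that is constant near each of the finitely many points $p_\sigma$, with $\mu_I=-\lambda_\sigma$ there.

For small $\delta>0$, let $\rho\le1$ be a modulus with $\rho(\delta)=1$, to be specified in Step 2. Put

$$\hat\rho(s)=\rho(\operatorname{dist}(s,\mathbb Z)),\qquad q(s)=s-\lfloor s\rfloor-\tfrac12,$$

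$$\psi(x)=\sum_{i=1}^n\int_0^{x_i}\big[\hat\rho(s)q(s)+(1-\hat\rho(s))\mu_i(x)\big]\,ds.$$

The function $\hat\rho q$ is continuous and periodic, with mean zero. Thus $\psi\in C^1$, and

$$\partial_i\psi(x)=\hat\rho(x_i)q(x_i)+(1-\hat\rho(x_i))\mu_i(x)+\sum_j\partial_i\mu_j(x)\int_0^{x_j}(1-\hat\rho). \tag{27}$$

The last sum vanishes near each $p_\sigma$ and tends to zero uniformly as $\delta\to0$. For small $\delta$, we have $|\psi|,|\nabla\psi|\le n$.

Suppose that pairs $(x^\delta,-\nabla\psi(x^\delta))\in\tilde\Gamma$ converge to $(x,v)$ along a sequence $\delta\to0$. Let $\sigma$ be the face containing $x$. By (27), $v_J=-(x-a)_J$ and $|v_i|\le1/2$ for all $i$. So $\sigma$ is critical and $x=p_\sigma$. Consequently, for small $\delta$, the set $Z(\tilde\Gamma,\psi)$ lies in any prescribed neighborhood of the points $p_\sigma$, however $\rho$ is chosen.

*Step 2. The estimate near $p_\sigma$.* Choose $0<\alpha\le1/4$ such that all coordinates of all the $\lambda_\sigma$ have absolute value at most $1/2-2\alpha$. Write $z=(u,y)$ as in (21). Take $0<r_0\le\alpha$ so small that (20) holds on $(0,r_0]$ and that, on a neighborhood of each closed ball $|z|\le r_0$:

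- the description (21) applies;
- $\mu$ is constant;
- no coordinate $\tilde x_j$ with $j\in J$ is an integer.

For small $\delta$, (27) gives, on this ball, $\partial_j\psi=(\tilde x-a)_j$ for $j\in J$, and $\partial_i\psi=-\lambda_{\sigma,i}+m_i'(u_i)$ for $i\in I$. Here $m_i(0)=0$ and

$$m_i'(s)=\rho(|s|)\big(s-\tfrac12\operatorname{sgn}s+\lambda_{\sigma,i}\big).$$

For $0<|s|\le r_0$, the last factor has the sign of $-s$ and absolute value at least $\alpha$. With $M$ as in (9), we obtain

$$\tilde v+\nabla\psi(\tilde x)=(\lambda,w)+\nabla M(z). \tag{28}$$

Let $Q_\sigma$ be the compact set of $(u,y,\lambda,w,t)\in\Gamma_\sigma\times[0,1]$ such that

$$|z|\le r_0,\qquad|tw+b(y)|\le\gamma_1(|z|).$$

It does not depend on $\delta$ or $\rho$. Suppose that $u=0$ at a point of $Q_\sigma$. If $y\neq0$, taking the inner product with $y$ and using (22) gives $\beta(|y|)\le\omega_1(|y|)+\gamma_1(|y|)$, contrary to (20). So $y=0$. Then $tw=0$, and (22) gives $t\lambda=0$.

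By compactness, there is therefore a modulus $\pi$ such that, on every $Q_\sigma$,

$$|t\lambda|+\gamma_1(|z|)\le\pi(|u|_\infty).$$

Fix $0<r_1\le r_0$ with $\pi(r_1)<\alpha$, and take

$$\rho(r)=\min\{1,\ r/\delta+\pi(r)/\alpha\}.$$

Then $M$ is a model of index $|I|$, and $\alpha\rho>\pi$ on $(0,r_1]$. We claim that

$$|t(\lambda,w)+\nabla M(z)|\ge\gamma_1(|z|) \tag{29}$$

for $(u,y,\lambda,w)\in\Gamma_\sigma$, $|z|\le r_1$ and $t\in[0,1]$. If (29) fails, its $J$-components show that the point lies in $Q_\sigma$. Its $I$-components then give

$$\alpha\rho(|u|_\infty)\le|t\lambda|+\gamma_1(|z|)\le\pi(|u|_\infty).$$

This forces $u=0$, hence $z=0$, where (29) is trivially true. The claim follows.

The radius $r_1$ does not depend on $\delta$. Step 1, together with (28) and (29) at $t=1$, shows that for small $\delta$ the set $Z(\tilde\Gamma,\psi)$ consists exactly of the points $p_\sigma$. There is at most one in each face.

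*Step 3. Return to the original set.* Pull $\psi$ back through all the moves, using (17), and call the result $\varphi$. The moves have total size at most $2\delta_*$. So the composite diffeomorphism $\Psi$ displaces points by at most $1$, and both $\Psi$ and $\Psi^{-1}$ are $2$-Lipschitz. It follows that $|\varphi|,|\nabla\varphi|\le C_0$. The solutions for the original set are the points $p=\Psi^{-1}(p_\sigma)$, and each ball of radius $R$ contains at most $C_n$ of them.

Near such a point $p$, use the chart $z=\Psi(x)-p_\sigma$. By Step 2 and Lemma 3.3(iii), the function $\ell=\varphi-M\circ z$ is smooth. By (17) and (28),

$$v+\nabla\ell(x)=\Psi'(x)^T(\lambda,w).$$

Hence (29) gives

$$|t(v+\nabla\ell(x))+\nabla(M\circ z)(x)|\ge\tfrac12\gamma_1(|x-p|/2)\ge\gamma(|x-p|).$$

This is (10). □

## 4. Variational Inequalities and Convergence of Algorithms

In the corollaries below, $S\subset\mathbb R^n$ is nonempty, compact, and nearly convex at every point. The first follows from Theorem 2.1(c) by cellular homology.

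**Corollary 4.1.** Let $G$ be as in Theorem 2.1, with $N_k$ stationary points of index $k$, and let $b_k$ be the Betti numbers of $S$ over any field. Then

$$\sum_{j=0}^k(-1)^{k-j}N_j\ge\sum_{j=0}^k(-1)^{k-j}b_j,\qquad0\le k\le n,$$

with equality for $k=n$.

Finiteness does not require the problem to come from minimization.

**Corollary 4.2.** Let $F$ be a multifunction on $S$ with compact, almost monotone graph. For every $\eta>0$, there is $\varphi\in C^1(\mathbb R^n)$ with $|\varphi|,|\nabla\varphi|\le\eta$ such that

$$0\in F(x)+\nabla\varphi(x)+N_S(x)$$

has finitely many solutions. This applies in particular to every continuous map $F:S\to\mathbb R^n$, and to the Clarke subdifferential of every lower-$C^1$ function on $\mathbb R^n$.

**Proof.** Let $m$ bound the values of $F$. Apply Theorem 2.2, with $h\le1$ small, to the set of pairs $(x,w+v)$ with $w\in F(x)$, $v\in N_S(x)$ and $|v|\le m+\eta$. This set is compact, and it is almost monotone by (14).

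A continuous map on $S$ is almost monotone by uniform continuity. Subdifferentials of lower-$C^1$ functions are strictly submonotone (Ref. 14), hence almost monotone over compact sets. □

Ref. 1 relates isolation to the behavior of algorithms. In our setting, it gives convergence for a generic objective. Let $\mathcal F$ be the Banach space of $C^1$ functions on $\mathbb R^n$ that are bounded together with their gradients.

**Corollary 4.3.** For every $f$ in a dense $G_\delta$ subset of $\mathcal F$, the stationary points of (1) and its stationary values both form sets of Hausdorff dimension zero. For such $f$, a sequence in $S$ converges whenever $|x_{k+1}-x_k|\to0$ and all its cluster points are stationary. In particular, for every $\tau>0$ and $x_0\in S$, every proximal sequence

$$x_{k+1}\in\operatorname*{argmin}_{x\in S}\ \{f(x)+|x-x_k|^2/(2\tau)\} \tag{30}$$

converges to a stationary point.

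**Proof.** Let $O_j$ consist of those $f$ whose stationary set is covered by finitely many open balls with radii satisfying $\sum r_i^{1/j}<1/j$. This set is open because $N_S$ has closed graph, and it is dense by Theorem 2.1. For $f\in\bigcap_jO_j$, the stationary set has dimension zero, and so does its Lipschitz image under $f$.

The cluster set of a bounded sequence with vanishing steps is connected. A nonempty connected set of dimension zero is a point, which proves the second assertion.

Finally, (30) implies $\sum|x_{k+1}-x_k|^2<\infty$ and

$$\operatorname{dist}(-\nabla f(x_{k+1}),N_S(x_{k+1}))\le|x_{k+1}-x_k|/\tau. \tag{31}$$

So the steps vanish and all cluster points are stationary. □

**Remark 4.1.** The objectives of Theorem 2.1 come close to finite termination. Choose $\gamma(r)=1/\log(1/r)$ for small $r$, and apply (30) to $G$. As above, the sequence converges to a stationary point $p$. With $e_k=|x_k-p|$, (7) and (31) give $\tau\gamma(e_{k+1})\le e_k+e_{k+1}$. Hence either the sequence is eventually constant, or $e_{k+1}\le\exp(-\tau/(2e_k))$ for all large $k$.

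**Remark 4.2.** The bound in Theorem 2.1(a) has the optimal order for Hölder data on a cube. Let $S=[0,1]^n$, $L=1$ and $\kappa(r)=r^\alpha$, with $0<\alpha\le1$. The theorem gives $O(\eta^{-n/\alpha})$ stationary points as $\eta\to0$.

For small $\eta$, define $s$ by $s^\alpha=4\sqrt n\,\eta$, and put $f(x)=2\eta s\sum_i\cos(x_i/s)$. This function satisfies (6). On every facet of each cube

$$\prod_i\big[(2j_i+\tfrac12)\pi s,\ (2j_i+\tfrac32)\pi s\big],\qquad j_i\in\mathbb Z,$$

its outward derivative is $2\eta$. Every perturbation with $|\nabla\varphi|\le\eta$ therefore leaves a local minimizer inside each such cube contained in $S$. The number of these cubes has order $\eta^{-n/\alpha}$.

**Remark 4.3.** Near convexity cannot be weakened to Clarke regularity. Let $g(0)=0$ and $g'=-1$ on $(-\infty,0)$. On $(0,\infty)$, let $g'$ be continuous with values in $[-1,1]$. Suppose that it equals $1$ outside the intervals $(2^{-j},2^{-j}+4^{-j})$, $j\ge2$, and takes the value $-1$ in each of them.

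Then $g(t)=|t|+o(|t|)$ and $\partial g(0)=[-1,1]$, so the compact set $\{|x_1|\le1,\ g(x_1)\le x_2\le2\}$ is Clarke regular. Yet every $C^1$ objective whose gradient is uniformly close to $(0,1)$ has a local minimizer on the graph of $g$ over each of these infinitely many intervals.
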